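# Correlation flow with a single orthogonal matrix: level repulsion sets the speed of learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a critical perceptron with independent layers, the neural tangent kernel (NTK) becomes proportional to the output correlation if the width $N$ diverges before the depth $L$. We study this relation when one Haar orthogonal matrix is reused at every layer and $L$ grows with $N$. For `tanh`, `sine` and similar activations, and for inputs of order one, we prove that the mean-field correlation flow stays exact up to depth $\exp(N^{1/2-\delta})$. The NTK remains proportional to the limiting correlation up to a stretched-exponential depth, but its coefficient differs from the mean-field value. It is multiplied by $1+\tau^2/3$ when $\tau=L/N\le1$, and by $\tau+1/(3\tau)$ when $\tau\ge1$. This factor measures the repulsion between neighbouring eigenvalues of the weight matrix and is invisible to free probability. Once it is absorbed in the learning rate, gradient descent has the same limit for all depth-to-width ratios.

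## 1. Research overview

**Context.** Combette, Pustelnik and Venaille [1] consider perceptrons at the critical point, where the pre-activation variance decays as $1/(A\ell)$ with the layer index $\ell$ [2]. They find that the correlation between two inputs has an input-dependent limit $\rho_\infty$, and that the NTK [3] converges to $\rho_\infty/A$. Their layers are independent and their width diverges first. They leave open both the joint limit and the extension to other architectures. For independent orthogonal layers, finite-width corrections have been studied in powers of $1/N$ [4, 5].

Orthogonal weights are especially important in recurrent networks [6], which apply the same matrix many times. Signal-propagation theory usually treats these networks as if the matrix were redrawn at each step [7]. We ask how long this is legitimate at criticality, and for which observables.

*Focus on shared weights –* At fixed depth, infinite-width limits with shared weights are known [8, 9]. They can fail early: Seleznova [10] proves that Gaussian linear recurrences leave their infinite-width limit at depth of order $\sqrt N$, and leaves the nonlinear case open.

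*Focus on long iterations –* The standard way to analyse a nonlinear iteration of one random matrix is to reveal the matrix one vector at a time [11, 12]. General results cover $o(\log N)$ steps [13], and polynomially many steps are accessible in special models [14]. After $N$ steps this method has no randomness left to use.

*Focus on training –* The convergence guarantees for recurrent networks in [15, 16] allow a new input at each step, which we do not. They require a width at least polynomial in the number of steps, and so do not reach $L\gtrsim N$.

**Contribution.** We determine the joint depth–width limit of the critical weight-tied network for all three observables of [1].

- The correlation follows mean-field theory up to depth $\exp(N^{1/2-\delta})$ (Theorem 1).
- The Jacobian decays algebraically, with a sharp operator-norm bound (Theorem 2).
- The NTK is $\Lambda(L/N)\rho_\infty/A$, where the explicit function $\Lambda$ has a third-order transition at $L=N$ (Theorem 3).
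- This kernel governs the entire training trajectory (Theorem 4).

Neither the inputs nor the nonlinearity are scaled down with depth. The main tool is an equidistribution property that holds for all orbits of the matrix at once, and therefore also for states that depend on the matrix.

**Outline.**

- Section 2 defines the model.
- Section 3 gives the fixed-depth limit and the equidistribution property.
- Sections 4 and 5 treat the correlation and the Jacobian.
- Section 6 contains the central formula, Eq. (7), and its consequence for learning.
- Section 7 discusses the scope of the results.

The proofs are in the appendices.

## 2. Background and preliminaries

### 2.1 Network architecture, initialization and dataset

**Architecture.** For fixed nonzero inputs $x^1,\dots,x^D\in\mathbb R^{n_{\rm in}}$, set

$$z_0^\alpha=\frac{W_{\rm in}x^\alpha}{\sqrt{n_{\rm in}}},\qquad z_\ell^\alpha=\frac{1}{\sqrt N}W\phi(z_{\ell-1}^\alpha)\in\mathbb R^N,\qquad f^\alpha=\frac{w^\top z_L^\alpha}{\sqrt N}. \tag{1}$$

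**Initialization.** We take $W=\sqrt N\,Q$ with $Q$ Haar on $O(N)$. The entries of $W_{\rm in}$ and $w$ are standard Gaussian. All these variables are independent.

**Activation function.** We make two assumptions.

- **H1.** $\phi$ is odd, bounded and $C^5$, and $\phi''$ is bounded.
- **H2.** $|\phi'|\le\phi'(0)=1$ and $A:=-\phi'''(0)>0$.

The normalization $\phi'(0)=1$ places (1) at criticality. Examples are `sine` ($A=1$) and `tanh` ($A=2$). The function $\psi(x)=x-\phi(x)$ satisfies, on all of $\mathbb R$,

$$\Big|\psi-\frac{Ax^3}{6}\Big|\le C|x|^5,\quad \Big|\psi'-\frac{Ax^2}{2}\Big|\le Cx^4,\quad |\psi''|\le C|x|,\quad \psi^2\le C(x^2-\phi^2). \tag{2}$$

The last bound holds because $|x+\phi(x)|\ge c|x|$.

### 2.2 Covariance, Jacobian and tangent kernel

We write $|v|$ for the Euclidean norm and $|v|_\infty$ for the largest modulus of an entry. Normalized quantities are

$$\langle u,v\rangle=\frac{u^\top v}{N},\qquad \|v\|_p^p=\frac1N\sum_i|v_i|^p,\qquad \|v\|=\|v\|_2,\qquad \operatorname{tr}=\frac1N\operatorname{Tr}.$$

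For matrices we use the operator norm, the Frobenius norm and $\|M\|_{\rm tr}=\operatorname{tr}\sqrt{M^\top M}$. Functions and products of vectors act entrywise. The observables are

$$\widehat K_\ell^{\alpha\beta}=\langle z_\ell^\alpha,z_\ell^\beta\rangle,\qquad J^\alpha_{L,\ell}=\frac{\partial z_L^\alpha}{\partial z_\ell^\alpha},\qquad \widehat\Theta_L^{\alpha\beta}=\operatorname{Tr}\big[(\nabla_Wf^\alpha)^\top\nabla_Wf^\beta\big].$$

The mean-field covariance is defined by $K_0^{\alpha\beta}=x^\alpha\cdot x^\beta/n_{\rm in}$ and $K_{\ell+1}=\mathbb E\,\phi(g)\phi(g)^\top$, where $g\sim\mathcal N(0,K_\ell)$. The correlation matrices of $\widehat K_\ell$ and $K_\ell$ are denoted $\widehat\rho_\ell$ and $\rho_\ell$.

Each diagonal entry of $K_\ell$ decreases to zero and obeys $1/K_{\ell+1}=1/K_\ell+A+O(K_\ell)$. Hence, as in [1, 2],

$$1/(AK_\ell^{\alpha\alpha})=\ell+O(\log \ell). \tag{3}$$

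### 2.3 Aim of this work

We seek the limits of these observables when $N\to\infty$ and the depth depends on $N$. Throughout,

$$\eta=\frac1{2000},\qquad \kappa=10^{-5},\qquad L_*=\exp(N^\kappa),\qquad \omega_\ell=\ell^{-\eta}+N^{-\eta/2}.$$

These exponents are not optimized. Constants $C,c$ may depend on $\phi$ and the data, but never on width or depth. "With high probability" (w.h.p.) means with probability tending to one.

## 3. Mean-field limit and equidistribution of orbits

By conjugation invariance we can write $Q=UQ_0U^\top$, where $Q_0$ is Haar on $O(N)$ and $U$ is an independent Haar matrix on $O(N)$ or on $SO(N)$.

### 3.1 Fixed depth

The first layers are handled by the conditioning method of [11, 12]. We need Gaussianity both in the basis of neurons and in the basis adapted to the spectrum.

**Proposition 1.** *Fix $t$ and take $U$ Haar on $O(N)$. On an enlarged probability space there are $N\times D$ arrays $g_t,\zeta_t$, each independent of $Q_0$ and each with i.i.d. $\mathcal N(0,K_t)$ rows, such that $\|z_t^\alpha-g_t^\alpha\|+\|U^\top z_t^\alpha-\zeta_t^\alpha\|\to0$ in probability for every $\alpha$.*

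### 3.2 Every orbit is Gaussian on average

At large depth the state is a complicated function of $Q$. We bypass this dependence with a statement about all vectors. For an integer $R$, put $T=R^{40}$ and $H=T^3$, and let $\chi_R$ denote clipping to $[-R,R]$. Let $\Pi_S$ be the projection on a set $S$ of coordinates.

**Proposition 2.** *Fix $\delta\in(0,1/2)$. There are constants $C,R_0$ such that w.h.p. the following hold for all $R_0\le R\le N^{1/1000}$ and all $u,v$ with $\|u\|,\|v\|\le2$:*

$$\Big|\frac1T\sum_{s<T}\big\langle\chi_R(Q^su)^2,\chi_R(Q^sv)^2\big\rangle-\|u\|^2\|v\|^2-2\langle u,v\rangle^2\Big|\le\frac CR, \tag{P1}$$

$$\Big\|\frac1T\sum_{s<T}Q^{-s}\chi_R(Q^su)^3-3\|u\|^2u\Big\|\le\frac CR, \tag{P2}$$

$$\|\Pi_SQ^m\Pi_{S'}\|_{\rm op}\le\frac1{4H}\quad\text{for }1\le m\le H,\quad |S|,|S'|\le \frac N{H^3}, \tag{P3}$$

$$\Big\|N^{-10}\sum_{s<N^{10}}Q^{-s}(Q^su)^3-3\|u\|^2u\Big\|\le CN^{-(1-\delta)/2}. \tag{P4}$$

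In (P1) and (P2), the averaging time depends on the required accuracy and not on $N$. The proof splits a vector into a spectrally peaked part and a flat part, by analogy with the compressible–incompressible decomposition of [17].

## 4. Flow of correlation with a shared matrix

**Theorem 1.** *The matrices $A\ell K_\ell$ converge to a correlation matrix $\rho_\infty$. For every $\delta\in(0,1/2)$ and all $\alpha,\beta$,*

$$\max_{1\le\ell\le\exp(N^{1/2-\delta})}\Big(\ell\,\big|\widehat K_\ell^{\alpha\beta}-K_\ell^{\alpha\beta}\big|+\big|\widehat\rho_\ell^{\alpha\beta}-\rho_\ell^{\alpha\beta}\big|\Big)\longrightarrow0\quad\text{in probability.}$$

**The obstacle.** No such statement holds for all initial states. A state that focuses on a few neurons can lose a fixed fraction of its norm in a single step. We must show that this does not happen during a stretched-exponential number of correlated steps.

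**The mechanism.** The proof closes a loop of three implications.

1. If two trajectories have the mean-field norm, their distance contracts as $\ell^{-1/2}$. This needs only a *lower* bound on the dissipation, for which the clipping in (P1) is harmless. The same one-sidedness underlies the small-ball method [18].
2. The state $z_\ell$ is then an odd, $C\ell^{-1/2}$-Lipschitz function of the Gaussian vector $z_0$. Concentration of measure prevents focusing.
3. Without focusing, the clipping in (P2) can be removed, and the norm keeps following mean-field theory.

The proof also shows that $\sqrt\ell\,Q^{-\ell}z_\ell$ freezes. Deep layers only rotate and shrink the representation built by the first ones.

## 5. Algebraic decay of the Jacobian

Free probability describes the bulk of the Jacobian spectrum at fixed depth [1, 19]. For the NTK we need the largest singular value, as well as the action on typical vectors, uniformly in depth.

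**Theorem 2.** *W.h.p., for every input and all $1\le\ell\le L\le L_*$, the matrix $M_{L,\ell}=\sqrt{L/\ell}\;Q^{\ell-L}J_{L,\ell}$ satisfies*

$$\|M_{L,\ell}\|_{\rm op}\le1+C\omega_\ell,\qquad \frac1N\|M_{L,\ell}-I\|_F^2\le C\omega_\ell. \tag{4}$$

## 6. The tangent kernel and the spectral form factor

### 6.1 Interference between layers

The gradient with respect to $W$ is a sum of $L$ rank-one terms. With independent layers these terms belong to different parameter blocks. Here they add up in the same block.

By Sections 4 and 5, two terms at distance $m$ have a normalized overlap of about $(\operatorname{tr}Q^m)^2$, with one factor from each of the forward and backward passes. Each overlap is small, but their sum is not. It is a smoothed spectral form factor,

$$S_L=\sum_{|m|<L}\Big(1-\frac{|m|}L\Big)(\operatorname{tr}Q^m)^2. \tag{5}$$

Level repulsion gives $\mathbb E(\operatorname{Tr}Q^m)^2\approx\min(m,N)$ for $m\ge1$, and this leads to

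$$\Lambda(\tau)=1+2\int_0^\tau\Big(1-\frac x\tau\Big)\min(x,1)\,dx=\begin{cases}1+\tau^2/3,&\tau\le1,\\ \tau+1/(3\tau),&\tau\ge1.\end{cases} \tag{6}$$

This integral is familiar from Montgomery's work on pair correlation [20]. Note that $\max(1,\tau)\le\Lambda(\tau)\le1+\tau$.

### 6.2 Convergence to the output correlation

**Theorem 3.** *Let $L=L(N)$ satisfy $(\log N)^{1/\kappa}\le L\le\exp(N^\kappa)$. Then, in probability,*

$$\boxed{\ \frac{\widehat\Theta_L^{\alpha\beta}}{\Lambda(L/N)}\longrightarrow\frac{\rho_\infty^{\alpha\beta}}{A}\ } \tag{7}$$

Within this range, the coefficient $1/A$ of [1] is correct if and only if $L/N\to0$. The function $\Lambda$ is twice continuously differentiable, and its third derivative jumps at $\tau=1$. This is the depth at which the network resolves individual eigenvalues of $Q$.

**Dependence on the fine spectrum.** The proof gives $\widehat\Theta_L=S_L\rho_\infty/A+o_P(\Lambda)$, using only parts (a) and (b) of Lemma A below. These parts also hold when $Q_0$ is the cyclic shift, for which $S_L=1$ if $L\le N$. The randomly conjugated shift and the Haar matrix have the same limit in free probability. At $L=N$, their tangent kernels nevertheless differ by a factor $4/3$.

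### 6.3 Learning dynamics

Rescale the outputs to $F^\alpha=\sqrt{AL}\,f^\alpha$. By Theorem 1, $F$ is asymptotically $\mathcal N(0,\rho_\infty)$ at initialization. Let $I\subset\{1,\dots,D\}$ index the training inputs, with fixed labels $F_\star$. The remaining inputs are test points.

**Theorem 4.** *Let $L$ be as in Theorem 3, and suppose that no two training inputs are parallel. Then the block of $\rho_\infty$ indexed by $I$ is positive definite. Let $\mu_{\max}$ be its top eigenvalue and fix $0<h<2/\mu_{\max}$.*

*Train $W$ by unconstrained gradient descent on $\frac12|\Pi_I(F-F_\star)|^2$, with learning rate $h/(L\Lambda(L/N))$. W.h.p. the loss tends to zero geometrically, at a rate independent of $N$ and $L$. Moreover $\sup_n|F_n-F_n^{\rm lin}|\to0$ in probability, where*

$$F^{\rm lin}_0=F_0,\qquad F^{\rm lin}_{n+1}=F^{\rm lin}_n-h\,\rho_\infty\Pi_I(F^{\rm lin}_n-F_\star).$$

## 7. Discussion

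**Summary.** At criticality, one orthogonal matrix propagates correlations as independent mean-field layers would, for a depth exceeding every power of the width. Backpropagation does detect the sharing. It leaves the limiting kernel unchanged up to the scalar $\Lambda(L/N)$.

**Implications for learning.** Theorem 4 gives an exact rule for transferring a learning rate between depths. For normalized outputs, the rate scales as $1/L$ when $L\ll N$ and as $N/L^2$ when $L\gg N$, with crossover (6).

**Limitations and perspectives.** The input enters only once, the dataset is fixed, and the output scaling of Theorem 4 keeps training in the kernel regime. The results are asymptotic, and we report no experiments.

We do not claim that the depth range of Theorem 1 is optimal, or that correlations survive as $L\to\infty$ at fixed $N$. The resonant terms in Appendix C give the eigenmodes of $Q$ slightly different decay rates. Finding the depth at which this competition destroys the correlation remains open.

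## Appendix A. Standard tools and the spectrum of $Q$

Besides Gaussian concentration and Kirszbraun's extension theorem, we use four facts.

**(T1) Concentration** [21, Ch. 5]. A function on $SO(n)$ that is $a$-Lipschitz in Frobenius norm deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cn\epsilon^2/a^2}$.

**(T2) Random frames.** Fix $d$. A uniform orthonormal $d$-frame $O$ in a subspace of codimension $r\le N/2$ can be coupled to a standard Gaussian $N\times d$ matrix $\Xi$ so that $\mathbb E\|\sqrt N O-\Xi\|_F^2\le C(r+1)$. Indeed, take $O$ to be the polar factor of the projection of $\Xi$ on the subspace.

**(T3) Large sieve** [22]. If $a(\theta)=\sum_{s<T}a_se^{is\theta}$ and the circle is cut into $2T$ equal arcs $\mathcal I$, then $\sum_{\mathcal I}\max_{\mathcal I}|a|^2\le CT\sum_s|a_s|^2$.

**(T4) Eigenangles** [21, Ch. 3]. Given $\det Q$, the eigenangles in $(0,\pi)$ form a determinantal process. Its kernel is the projection $P$ on the first $n$ functions of one of the bases $\cos j\theta$, $\sin (j+1)\theta$, $\cos(j+\frac12)\theta$, $\sin(j+\frac12)\theta$, $j\ge0$, where $0\le N-2n\le2$. We use three consequences.

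- The $k$-point intensities are at most $(CN)^k$.
- Counts are distributed as sums of independent Bernoulli variables [23].
- Joint cumulants of linear statistics are universal linear combinations of traces $\operatorname{Tr}(Pg_1\cdots Pg_r)$, where the $g_i$ are products of the test functions [24].

**Lemma A.** *Let $n(\mathcal I)$ count the eigenvalues of $Q$ in an arc $\mathcal I$.*

*(a) $\mathbb E\,n(\mathcal I)^3\le C(1+N|\mathcal I|)^3$. W.h.p., $n(\mathcal I)\le C(N|\mathcal I|+\log N)$ for all arcs.*

*(b) W.h.p., $|\operatorname{tr}Q^m|\le N^{-1/2}$ for all $1\le m\le N^{1/4}$.*

*(c) $S_L/\Lambda(L/N)\to1$ in probability, for every sequence $L=L(N)$.*

*Proof.* Part (a) follows from the Bernoulli representation, with a Chernoff bound on a grid of arcs of length about $\log N/N$.

For (b) and (c), condition on $\det Q$ and put $X_m=\operatorname{Tr}Q^m$. Its second moments are classical (see [25]), and we recall the computation. Let $G_m$ be multiplication by $2\cos m\theta$, written in the normalized basis of (T4) and indexed by frequencies $a,b$. Its entry is $\pm1$ if $|a-b|=m$ or $a+b=m$, and zero otherwise, except for a factor $\sqrt2$ at frequency zero. Thus $\mathbb EX_m=O(1)$. Moreover,

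$$\operatorname{Cov}(X_m,X_{m'})=\operatorname{Tr}\big[PG_m(I-P)G_{m'}\big]=\min(m,N)\mathbf 1_{m=m'}+O(1).$$

Indeed, for $m=m'$ the contributing entries number $\min(m,n)+\min((m-n)_+,n)+O(1)$. For $m\ne m'$ the two matrices share at most four nonzero positions. Chebyshev's inequality and a union bound give (b). Summation gives $\mathbb ES_L=\Lambda(L/N)+O(L/N^2)$.

By (T4), joint cumulants of order at most four are $O(N)$. Hence $|\operatorname{Cov}(X_m^2,X_{m'}^2)|\le CN+CN^2\mathbf 1_{m=m'}$, and

$$\operatorname{Var}S_L\le C(L^2N+LN^2)/N^4\le C\Lambda^2/N.\qquad\square$$

## Appendix B. Proof of Proposition 1

Condition on $Q_0$ satisfying Lemma A(b), and reveal $U$ through finitely many adaptive queries. Given the answers so far, $U$ is known on a subspace $\mathcal A$ and is a uniform isometry from $\mathcal A^\perp$ to $(U\mathcal A)^\perp$.

Suppose an already known array $h$ has Gram matrix $h^\top h/N\to K$ and a projection on $\mathcal A$ of norm $\|\cdot\|\to0$. By (T2), $Uh$ is within $o_P(1)$ of a *fresh* Gaussian array, meaning one with i.i.d. $\mathcal N(0,K)$ rows independent of the past. The same holds for $U^\top$, with $U\mathcal A$ in place of $\mathcal A$.

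If $K$ is singular, we query only a maximal set of columns with nonsingular limiting Gram matrix. The queried vectors then stay asymptotically linearly independent. It therefore suffices to check that $h$ has vanishing overlap with each of them.

Start with $g_0=z_0$, and let $\zeta_0\approx U^\top g_0$ be fresh. Given $g_\ell$ and $\zeta_\ell$, put

$$c_\ell=\operatorname{diag}_\alpha\big(\mathbb E\phi'(g_{\ell,1}^\alpha)\big),\qquad r_\ell=\phi(g_\ell)-g_\ell c_\ell.$$

The rows of $r_\ell$ are centred because $\phi$ is odd. They are uncorrelated with those of $g_\ell$ by Gaussian integration by parts, and independent of $g_m,r_m$ for $m<\ell$. By the law of large numbers, all overlaps with earlier vectors on this side vanish. Hence $U^\top r_\ell\approx\xi_\ell$, a fresh Gaussian array.

Define $\zeta_{\ell+1}=Q_0(\zeta_\ell c_\ell+\xi_\ell)$. Given $Q_0$, its rows are i.i.d. Gaussian with covariance

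$$c_\ell K_\ell c_\ell+\operatorname{Cov}(r_{\ell,1})=K_{\ell+1}. \tag{B.1}$$

Expand $\zeta_{\ell+1}$ in the independent arrays $\zeta_0,\xi_0,\dots,\xi_\ell$. Each of these carries a strictly higher power of $Q_0$ than it does in any earlier $\zeta_m$ or $\xi_m$. The overlaps are thus, up to $o_P(1)$, combinations of $\operatorname{tr}Q_0^p$ with fixed $p\ge1$, and they vanish. So $U\zeta_{\ell+1}\approx g_{\ell+1}$ is fresh.

Since $\phi$ is Lipschitz, induction gives $z_{\ell+1}=UQ_0U^\top\phi(z_\ell)\approx U\zeta_{\ell+1}\approx g_{\ell+1}$. $\square$

## Appendix C. Proof of Proposition 2

### C.1 A uniform law of large numbers

Fix $Q_0$ satisfying the bounds in Lemma A(a,b), and let $U$ be Haar on $SO(N)$. Let $T=R^{40}\le N^{1/25}$ exceed a large constant, and put $\epsilon=T^{-1/5}$. For a 1-Lipschitz function $\varphi:\mathbb R^2\to\mathbb R$, define

$$\mathcal F(U;u,v)=\frac1{NT}\sum_{s<T}\sum_i\varphi\big((UQ_0^su)_i,(UQ_0^sv)_i\big).$$

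Let $\Sigma(u,v)$ be the Gram matrix of $u,v$ for $\langle\cdot,\cdot\rangle$. We claim that, with probability at least $1-e^{-c\sqrt N}$,

$$\sup_{\|u\|,\|v\|\le2}\big|\mathcal F(U;u,v)-\mathbb E_{\mathcal N(0,\Sigma(u,v))}\varphi\big|\le C\epsilon. \tag{C.1}$$

*Decomposition.* Cut $[0,\pi]$ into $T$ equal intervals. Let $\mathcal E_j$ be the real invariant subspace of $Q_0$ on which $|\theta|$ lies in the $j$-th interval. Then $\dim \mathcal E_j\le CN/T$.

For a set $S$ of $\sqrt T$ indices, call $(u,v)$ *$S$-flat* if its total squared norm in $\mathcal E_j$ is at most $8/\sqrt T$ for each $j\notin S$. Every pair is $S$-flat when $S$ consists of its heaviest bands. There are at most $2^T$ sets $S$, so it suffices to treat one with failure probability $e^{-cNT^{-2/5}}$.

Put $\mathcal E_S=\bigoplus_{j\in S}\mathcal E_j$, which has dimension at most $CN/\sqrt T$. Split $u=u'+u''$ and $v=v'+v''$ along $\mathcal E_S\oplus\mathcal E_S^\perp$. Write $U=U_1V$, where $U_1$ is Haar and $V$ is an independent Haar rotation of $\mathcal E_S^\perp$ fixing $\mathcal E_S$.

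*The flat part.* By (T3), the $N\times T$ matrix with columns $Q_0^su''$ has squared operator norm at most $CN\sqrt T$, and likewise for $v''$. Hence $\mathcal F$ is $CT^{-1/4}$-Lipschitz in $V$. By (T1),

$$\mathbb P\big(|\mathcal F-\mathbb E_V\mathcal F|>\epsilon\big)\le2e^{-cNT^{1/10}}.$$

The $S$-flat pairs have an $\epsilon$-net of size $(C/\epsilon)^{2N}$, and $\mathcal F$ is 1-Lipschitz in $(u,v)$. A union bound gives $|\mathcal F-\mathbb E_V\mathcal F|\le3\epsilon$ for all of them.

*The peaked part.* Let $\Sigma''=\Sigma(u'',v'')$. Applying (T2) for each $s$ shows that $\mathbb E_V\mathcal F$ is within $CT^{-1/4}$ of

$$\overline{\mathcal F}=\frac1{NT}\sum_{s,i}\big(\varphi*\mathcal N(0,\Sigma'')\big)\big((U_1Q_0^su')_i,(U_1Q_0^sv')_i\big).$$

This function is $C$-Lipschitz in $U_1$, so it deviates from its mean by more than $\epsilon$ with probability at most $2e^{-cNT^{-2/5}}$. It is also $C$-Lipschitz in $(u',v',\sqrt{\Sigma''})$. These parameters have an $\epsilon$-net of size only $\exp(CNT^{-1/2}\log T)$, so a second union bound applies.

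Finally, by (T2), the mean of $\overline{\mathcal F}$ is within $CN^{-1/2}$ of the Gaussian expectation with covariance $\Sigma(u',v')+\Sigma''=\Sigma(u,v)$. This proves (C.1).

### C.2 Properties (P1)–(P3)

Since $U^\top$ preserves Gram matrices, (C.1) applies to the orbits $Q^su,Q^sv$. Here $\epsilon=R^{-8}$, and a union bound over $R$ is harmless.

For (P1), use the $4R^3$-Lipschitz function $\chi_R(a)^2\chi_R(b)^2$. For (P2), test against $v$ with $\|v\|=1$ and use the $4R^6$-Lipschitz function $\chi_R(a)^3\chi_{R^4}(b)$. Replacing $\chi_{R^4}(b)$ by $b$ costs at most $1/R$, because $|b-\chi_{R^4}(b)|\le b^2/R^4$. In both cases, removing the clipping from the Gaussian expectation costs $O(1/R)$.

For (P3), fix Euclidean unit vectors $a,b$. The function $a^\top UQ_0^mU^\top b$ is 2-Lipschitz in $U$, with mean $a^\top b\operatorname{tr}Q_0^m=O(N^{-1/2})$. Its modulus thus exceeds $1/(8H)$ with probability at most $2e^{-cN/H^2}$. The choices of $S,S'$, together with $1/4$-nets of their unit spheres, number at most $\exp(CNH^{-3}\log H)$. A union bound over these, $m$ and $R$ gives (P3).

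### C.3 Property (P4)

Let $\lambda_a$ and $e_a$ be the complex eigenvalues and Euclidean unit eigenvectors of $Q$, with $e_{\bar a}=\overline{e_a}$. Write $\hat u_a=e_a^*u$.

*Non-resonance.* W.h.p., any four eigenvalues, with repetitions allowed, either form two conjugate pairs or have a product at distance at least $N^{-5}$ from 1.

To see this, write the product as $\pm\exp(i\sum n_j\theta_j)$ over at most four distinct angles in $(0,\pi)$. If all $n_j$ vanish, then either the eigenvalues pair up or the product is $-1$. Otherwise the intensity bound in (T4) shows that the expected number of violations is $O(N^4N^{-5})$.

*Averaging.* We have

$$e_d^*Q^{-s}(Q^su)^3=\sum_{a,b,c}(\lambda_a\lambda_b\lambda_c\overline{\lambda_d})^s\,\hat u_a\hat u_b\hat u_c\sum_i(e_ae_be_c\overline{e_d})_i .$$

The inner sum has modulus at most 1, and $\sum_a|\hat u_a|\le2N$. After averaging over $s<N^{10}$, the non-resonant terms therefore contribute $O(N^{-2})$.

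The resonant triples are the orderings of $\{d,b,\bar b\}$. They contribute $\frac3N\hat u_d\sum_bG_{db}|\hat u_b|^2$, where

$$G_{db}=\frac N{m_{db}}\sum_i|e_{d,i}|^2|e_{b,i}|^2 .$$

Here $m_{db}=1$ if $b\notin\{d,\bar d\}$. Otherwise $m_{db}=2$ for non-real $\lambda_d$ and $m_{db}=3$ for real $\lambda_d$. These three values are exactly the corresponding Gaussian fourth moments.

*Concentration of $G_{db}$.* Each $G_{db}$ depends on a uniform frame of at most four vectors, which we write as $\Xi(\Xi^\top\Xi)^{-1/2}$ with $\Xi$ Gaussian. By Markov's inequality with a high moment, the empirical moments of $\Xi$ of order at most four are within $N^{-(1-\delta)/2}$ of their means, except with probability $O(N^{-3})$. So w.h.p. $\max_{d,b}|G_{db}-1|\le CN^{-(1-\delta)/2}$, which gives (P4). $\square$

## Appendix D. Proof of Theorems 1 and 2

Fix $Q$ satisfying Proposition 2, and fix one input. Write $k_t=\|z_t\|^2$ and $\varepsilon_t=\min(t,N)^{-\eta}$. By (3), we can choose $C_0\ge1$ such that $|AtK_t-1|\le\frac12C_0t^{-\eta}$ for all $t\ge1$. Define the symmetric set

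$$\mathcal G_t=\{z_0:\ |Ask_s-1|\le C_0\varepsilon_s\text{ for }1\le s\le t\}.$$

The *block* starting at $t$ is $[t,t+H]$, where $R=\lfloor\min(t,N)^{1/1000}\rfloor$ and $T,H$ are as in Proposition 2. Thus $1/R\le2\varepsilon_t^2$ and $H^4\le\min(t,N)$. We use blocks only for $t\ge t_0$, where $t_0$ is a large constant depending on $\phi$ and $C_0$.

Any interval $[\ell,L]\subset[t_0,L_*]$ is tiled from the left by blocks and one incomplete block. Then

$$\sum_{\rm blocks}\frac{\varepsilon_tH}{t}\le C\sum_{s=\ell}^L\frac{\varepsilon_s}{s}\le C\omega_\ell, \tag{D.1}$$

and the incomplete block satisfies $H/t\le\omega_\ell$.

### D.1 Contraction

Let $\gamma(x,x')=(\phi(x)-\phi(x'))/(x-x')\in[-1,1]$, with $\gamma(x,x)=\phi'(x)$.

**Lemma D1.** *Let $1\le\ell\le L\le L_*$, and let $v_{s+1}=Q(\gamma(p_s,q_s)v_s)$ for $\ell\le s<L$. Assume one of the following.*

*(a) $p$ and $q$ are trajectories started in $\mathcal G_L$, and $v=p-q$.*

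*(b) $v_\ell$ is arbitrary, and $\|p_s-z_s\|,\|q_s-z_s\|\le N^{-1/4}s^{-1/2}$ for $\ell\le s<L$, where $z$ is a trajectory started in $\mathcal G_L$.*

*Then $\sqrt L\|v_L\|\le(1+C\omega_\ell)\sqrt\ell\|v_\ell\|$, where $C$ depends only on $\phi$ and $C_0$.*

*Proof.* Consider a block starting at $t$. Normalize $\|v_t\|=1$ and write $\gamma_s=\gamma(p_s,q_s)$. Since $\|v_s\|$ never increases, (D.1) reduces the lemma to

$$\Delta:=1-\|v_{t+H}\|^2=\sum_{t\le s<t+H}\langle1-\gamma_s^2,v_s^2\rangle\ge\frac Ht(1-C\varepsilon_t). \tag{D.2}$$

We may assume $\Delta\le H/t$. Put

$$m_s=\tfrac12\sqrt{At}\,(p_s+q_s),\qquad d_s=\tfrac12\sqrt{At}\,(p_s-q_s).$$

Both vectors have norm at most 2. In case (a), $\|m_s\|^2+\|d_s\|^2=1+O(\varepsilon_t)$ and $d_s=\|d_t\|v_s$. In case (b), $\|m_s\|^2=1+O(\varepsilon_t)$.

*Step 1: the sequences are almost orbits.* We show that, summing over the block,

$$\sum\|m_{s+1}-Qm_s\|+\sum\|v_{s+1}-Qv_s\|\le C\sqrt H. \tag{D.3}$$

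For a trajectory, (2) gives $\|z_{s+1}-Qz_s\|^2\le C(k_s-k_{s+1})$. These terms sum to at most $C/t$, so Cauchy–Schwarz bounds the first sum in (D.3). Case (b) adds only $CHN^{-1/4}\le C$.

For the second sum, choose $r_0>0$ with $\phi'\ge0$ on $[-r_0,r_0]$. Let $S_s$ be the set of coordinates where $|p_s|$ or $|q_s|$ exceeds $r_0$. Then $|S_s|\le CN/t\le N/H^3$. Split $(1-\gamma_s)v_s=a_s+a'_s$ into its parts on and off $S_s$, so that

$$v_{s+1}=Q(v_s-a_s-a_s').$$

Off $S_s$ we have $(1-\gamma_s)^2\le1-\gamma_s^2$. Hence $\sum\|a_s'\|\le\sqrt{H\Delta}\le H/\sqrt t$. On $S_s$, iterating the recursion and using (P3) gives

$$\|a_s\|\le2\|\Pi_{S_s}Q^{s-t}v_t\|+\frac1{2H}\sum_{s'}\|a_{s'}\|+2\sum_{s'}\|a'_{s'}\|.$$

By (P3) the projections $Q^{t-s}\Pi_{S_s}Q^{s-t}$ are almost orthogonal, so $\sum_s\|\Pi_{S_s}Q^{s-t}v_t\|^2\le2$. Summing over $s$ yields

$$\tfrac12\sum\|a_s\|\le2\sqrt{2H}+2H^2/\sqrt t,$$

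which proves (D.3).

*Step 2: dissipation.* The number $\gamma$ is an average of $\phi'$ over a segment, and $1-\phi'(x)^2=Ax^2+O(x^4)$. By Jensen's inequality, on coordinates where $|m_s|,|d_s|\le R^3$,

$$1-\gamma_s^2\ge\frac1t\Big(1-\frac{CR^6}t\Big)\Big(m_s^2+\frac{d_s^2}3\Big).$$

The other coordinates form a fraction at most $8R^{-6}$. On them we use $1-\gamma_s^2\ge0$, and note that the clipped integrand below is at most $2R^4$. Therefore

$$t\,\langle1-\gamma_s^2,v_s^2\rangle\ge\Big\langle\chi_R(m_s)^2+\tfrac13\chi_R(d_s)^2,\ \chi_R(v_s)^2\Big\rangle-\frac CR.$$

In case (b), drop the term containing $d_s$.

Cut the block into pieces of length $T$. On each piece, replace the sequences by the $Q$-orbits of their first terms. By (D.3), this changes the block average of the right side by at most $CR^3T/\sqrt H\le C/R$.

By (P1), the average on each piece is then at least $(\|m\|^2+\|d\|^2)\|v\|^2-C/R$ in case (a), because $d$ is parallel to $v$. In case (b) it is at least $\|m\|^2\|v\|^2-C/R$. Since $\|v_s\|^2\ge1-H/t$, both bounds are at least $1-C\varepsilon_t$. This proves (D.2). $\square$

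### D.2 Absence of focusing

By Lemma D1(a), the map $z_0\mapsto z_t$ is $Ct^{-1/2}$-Lipschitz on $\mathcal G_t$. Extend it to $\mathbb R^N$ by Kirszbraun's theorem, and let $Z_t$ be the odd part of the extension. Then

$$Z_t\text{ is odd and }Ct^{-1/2}\text{-Lipschitz, and }Z_t=z_t\text{ on }\mathcal G_t. \tag{D.4}$$

Since $z_0$ is a centred Gaussian vector, each coordinate of $Z_t$ in any orthonormal basis is centred and sub-Gaussian, with variance proxy $C/t$. In particular $\mathbb E\|Z_t\|_{10}\le Ct^{-1/2}$.

As $\|\cdot\|_{10}\le N^{-1/10}|\cdot|$, concentration gives a constant $C_1$ such that $\mathbb P(\|Z_t\|_{10}>C_1t^{-1/2})\le e^{-N^{1/5}}$. By a union bound, w.h.p., for all $t\le L_*$,

$$z_0\in\mathcal G_t\quad\Longrightarrow\quad\|z_t\|_{10}\le C_1t^{-1/2}. \tag{D.5}$$

### D.3 Drift over a block

**Lemma D2.** *Let $t\ge t_0$ and $z_0\in\mathcal G_t$. Suppose that $\|z_s\|_{10}\le C_1s^{-1/2}$ for $t\le s<t+H$. Then*

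$$\big\|Q^{-H}z_{t+H}-(1-\tfrac12AHk_t)z_t\big\|\le CH\varepsilon_t^2\,t^{-3/2}, \tag{D.6}$$

$$\big\|Q^{-H}J_{t+H,t}-(1-\tfrac12AHk_t)I\big\|_{\rm tr}\le CH\varepsilon_t^2\,t^{-1}. \tag{D.7}$$

*Proof.* Put $u=\sqrt{At}\,z_t$, so that $\|u\|\le2$. We have

$$Q^{-H}z_{t+H}=z_t-\sum_{j<H}Q^{-j}\psi(z_{t+j}),\qquad\|z_{t+j}-Q^jz_t\|\le CHt^{-3/2}.$$

Use (2), the inequality $|x^3-\chi_R(x)^3|\le x^4/R$, and the Lipschitz constant $3R^2$ of $\chi_R^3$. They give

$$\Big\|\psi(z_{t+j})-\frac A6(At)^{-3/2}\chi_R(Q^ju)^3\Big\|\le Ct^{-3/2}\Big(\frac1t+\frac1R+\frac{R^2H}t\Big).$$

Applying (P2) on each piece of length $T$ proves (D.6).

Next, $Q^{-H}J_{t+H,t}$ is the ordered product of the contractions $I-D_j$, where $D_j=Q^{-j}\operatorname{diag}(\psi'(z_{t+j}))Q^j$. This product equals

$$I-\sum_jD_j+\sum_{j>j'}D_j\prod_{j>i>j'}(I-D_i)\,D_{j'}.$$

By Hölder's inequality, the last sum has $\|\cdot\|_{\rm tr}$ at most $CH^2/t^2$. Up to an error of the same size, $\sum_jD_j=\frac H{2t}\overline D$, where

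$$\overline D=\frac1H\sum_{j<H}Q^{-j}\operatorname{diag}\big((Q^ju)^2\big)Q^j.$$

Now $\operatorname{tr}\overline D=\|u\|^2$, while (P1) gives $\overline D\succeq(\|u\|^2-C/R)I$. Hence $\big\|\overline D-\|u\|^2I\big\|_{\rm tr}\le2C/R$, and (D.7) follows. $\square$

### D.4 Closing the loop

Let $t_1\ge t_0$ be a large constant. By Proposition 1 and (3), w.h.p. $z_0\in\mathcal G_{t_1}$ and $|1/(Ak_{t_1})-t_1|\le\sqrt{t_1}$. Work on this event and on (D.5).

Suppose that $z_0\in\mathcal G_t$ with $t_1\le t<L_*$, and tile $[t_1,t+1]$. On each block, (D.6) gives

$$1/k_{s+H}-1/k_s=AH\big(1+O(\varepsilon_s^2)\big).$$

Each step of the incomplete block changes $1/k_s$ by $O(1)$, since $k_s-k_{s+1}\le C\|z_s\|_4^4$. Summing,

$$\big|1/(Ak_{t+1})-(t+1)\big|\le C_2\,t\,\varepsilon_t^2,$$

where $C_2$ depends on $C_0$ and $C_1$ but not on $t_1$. If $t_1$ is large enough that $4C_2\varepsilon_{t_1}\le1$, this implies $z_0\in\mathcal G_{t+1}$. By induction, w.h.p. $z_0\in\mathcal G_t$ for every $t\le L_*$.

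### D.5 Proof of Theorem 2

The operator bound is Lemma D1(b) with $p=q=z$.

The matrices $Q^{-\ell}M_{L,\ell}Q^\ell$ multiply along consecutive intervals and have bounded operator norm. By (D.7), each block contributes a factor within $C\varepsilon_tH/t$ of $I$ in $\|\cdot\|_{\rm tr}$. A single step contributes a factor within $C/t$ of $I$.

Telescoping and (D.1) give $\|M_{L,\ell}-I\|_{\rm tr}\le C\omega_\ell$. For $\ell<t_0$ this bound is trivial. We conclude with the inequality $\|X\|_F^2/N\le\|X\|_{\rm op}\|X\|_{\rm tr}$. $\square$

### D.6 Proof of Theorem 1

Put $y_t=\sqrt t\,Q^{-t}z_t$. By (D.6), a block changes $y_t$ by $O(\varepsilon_tH/t)$. A single step changes it by $O(1/t)$. Thus (D.1) gives

$$\|y_L-y_\ell\|\le C\omega_\ell\qquad(1\le\ell\le L\le L_*). \tag{D.8}$$

Beyond $t_2=N^{20}$ we instead use blocks of length $H=N^{10}$. As long as $Atk_t\le4$, we have $|z_t|_\infty^2\le CN/t$. The expansion of Lemma D2 then needs no clipping:

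$$\big\|\psi(z_{t+j})-\tfrac A6(Q^jz_t)^3\big\|\le CN^{12}t^{-5/2}.$$

By (P4), the estimate (D.6) holds with $\varepsilon_t^2$ replaced by $\nu=N^{-(1-\delta)/2}$. Summing the increments of $1/k_t$ from $t_2$ gives, inductively at the ends of blocks,

$$|Atk_t-1|\le C\big(N^{-\eta}t_2/t+\nu\big).$$

Each block changes $y_t$ by at most $CH/t$ times this bound. Inside a block, $y_t$ moves by at most $CNH/t\le CN^{-9}$. Hence $\|y_t-y_{t_2}\|\le C(N^{-\eta}+\nu\log t)$, which tends to zero uniformly for $\log t\le N^{1/2-\delta}$.

Since $\ell\widehat K^{\alpha\beta}_\ell=\langle y_\ell^\alpha,y_\ell^\beta\rangle$, we obtain, for each fixed $t$, w.h.p.

$$\big|\ell\widehat K_\ell^{\alpha\beta}-t\widehat K_t^{\alpha\beta}\big|\le Ct^{-\eta}+o(1)\quad\text{for all }t\le\ell\le\exp(N^{1/2-\delta}).$$

By Proposition 1, $\widehat K_\ell\to K_\ell$ at each fixed $\ell$. Letting $N\to\infty$ gives $|\ell K_\ell^{\alpha\beta}-tK_t^{\alpha\beta}|\le Ct^{-\eta}$ for $\ell\ge t$. So $A\ell K_\ell$ converges, and its limit has unit diagonal by (3).

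Combine these two bounds with Proposition 1 for $\ell\le t$, and let $t\to\infty$. This proves the claim for $\widehat K$. The claim for $\widehat\rho$ follows because $\ell K_\ell^{\alpha\alpha}$ is bounded below. $\square$

## Appendix E. Proof of Theorem 3

Write $\Lambda=\Lambda(L/N)$ and $\lambda=\log(NL)$. The assumption on $L$ gives $\lambda\le C\min(L,N)^\kappa$, so $\lambda^6\omega_L\to0$.

For one input, put $b_\ell=J_{L,\ell}^\top w$. Let $Y$ and $B$ be the $N\times L$ matrices with columns $Y_\ell=\sqrt\ell\,z_\ell$ and $B_\ell=\sqrt{L/\ell}\,b_\ell$. Since $\phi(z_{\ell-1})=Q^\top z_\ell$, the chain rule gives

$$\nabla_Wf=\Gamma Q,\qquad\Gamma=\frac{BY^\top}{N\sqrt L}. \tag{E.1}$$

As before, $\hat v_k=e_k^*v$ denotes a coordinate in the eigenbasis of $Q$, and $\theta_k$ is the corresponding eigenangle.

### E.1 Operator norms

By (T3) and Lemma A(a), a matrix whose columns are at most $L$ consecutive iterates $Q^\ell v$ has operator norm at most $C\sqrt{\lambda(N+L)}\,|\hat v|_\infty$. The columns of any $N\times L$ matrix $X$ satisfy

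$$X_\ell=Q^{\ell-L}X_L-\sum_{\ell\le m<L}Q^{\ell-m-1}(X_{m+1}-QX_m).$$

Therefore

$$\|X\|_{\rm op}\le C\sqrt{\lambda(N+L)}\Big(\max_k|e_k^*X_L|+\sum_{m<L}\max_k\big|e_k^*(X_{m+1}-QX_m)\big|\Big). \tag{E.2}$$

*Forward pass.* By (D.4) and a union bound, w.h.p. for all $\ell\le L$,

$$|z_\ell|_\infty+|\hat z_\ell|_\infty\le C\sqrt{\lambda/\ell}=:r_\ell,\qquad\max_k|e_k^*\psi(z_\ell)|\le C(\lambda/\ell)^{3/2}. \tag{E.3}$$

For the second bound, apply concentration to $\psi(\chi_{r_\ell}(Z_\ell))$, which is odd and $Cr_\ell^2\ell^{-1/2}$-Lipschitz. Now

$$Y_{m+1}-QY_m=Q\big[(\sqrt{m+1}-\sqrt m)z_m-\sqrt{m+1}\,\psi(z_m)\big],$$

so its coordinates in the eigenbasis are $O(\lambda^{3/2}/m)$.

*Backward pass.* We have

$$B_{m+1}-QB_m=Q\Big[I-\sqrt{\tfrac{m+1}m}\operatorname{diag}\phi'(z_m)\Big]Q^\top B_{m+1}.$$

By (4) and (E.3), this is a linear function of $w$ with operator norm $O(\lambda/m)$. The vector $w$ is Gaussian and independent of the forward pass. So w.h.p. these coordinates are also $O(\lambda^{3/2}/m)$, and $|\hat w|_\infty\le C\sqrt\lambda$. The same argument bounds the entries of $Q^\top B_m$.

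Inserting these estimates in (E.2), we get w.h.p.

$$\|Y\|_{\rm op}+\|B\|_{\rm op}\le C\lambda^3\sqrt{N+L},\qquad \max_m|Q^\top B_m|_\infty\le C\sqrt\lambda. \tag{E.4}$$

### E.2 Reduction to exact orbits

Put $y=\sqrt L\,z_L$. Let $Y^0$ and $B^0$ have columns $Q^{\ell-L}y$ and $Q^{\ell-L}w$. They obey the operator bound in (E.4).

We have $\sum_{\ell\le L}\omega_\ell\le CL\omega_L$. So (D.8) gives $\|Y-Y^0\|_F^2\le CNL\omega_L$. Averaging over $w$ and using (4) gives $\|B-B^0\|_F^2=O_P(NL\omega_L)$.

Set $\Gamma_0=B^0Y^{0\top}/(N\sqrt L)$. The identity $BY^\top-B^0Y^{0\top}=(B-B^0)Y^\top+B^0(Y-Y^0)^\top$ yields

$$\|\Gamma-\Gamma_0\|_F^2=O_P\big(\lambda^6\omega_L(1+L/N)\big)=o_P(\Lambda). \tag{E.5}$$

In the eigenbasis,

$$\operatorname{Tr}\big[\Gamma_0^{\alpha\top}\Gamma_0^\beta\big]=\frac1N\sum_{j,k}\sigma_{jk}|\hat w_j|^2\,\overline{\hat y_k^\alpha}\,\hat y_k^\beta,\qquad\sigma_{jk}=\frac1{NL}\Big|\sum_{\ell=1}^Le^{i\ell(\theta_j-\theta_k)}\Big|^2. \tag{E.6}$$

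The numbers $\sigma_k=\sum_j\sigma_{jk}$ are the eigenvalues of the symmetric matrix

$$\sigma=\sum_{|m|<L}\Big(1-\frac{|m|}L\Big)(\operatorname{tr}Q^m)\,Q^m,$$

and $\operatorname{tr}\sigma=S_L$.

### E.3 Evaluation of the main term

*A second-moment bound.* Cut the circle into $L_0=\min(L,N)$ equal arcs, with eigenvalue counts $n_a$ and cyclic distance $d(a,b)$. For $\theta_k$ in arc $a$, the bound on geometric sums gives

$$\sigma_k\le\frac{CL}N\sum_b\frac{n_b}{1+d(a,b)^2}.$$

The inequalities of Hölder and Young give $\operatorname{tr}\sigma^2\le CL^2N^{-3}\sum_an_a^3$. By Lemma A(a),

$$\mathbb E\operatorname{tr}\sigma^2\le CL^2/L_0^2\le C\Lambda^2. \tag{E.7}$$

*Averaging over the readout.* Expression (E.6) is a quadratic form in $w$, with conditional mean $\langle y^\alpha,\sigma y^\beta\rangle$. By (E.3), its conditional variance is at most $C\lambda^2\operatorname{tr}\sigma^2/N=o_P(\Lambda^2)$.

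*Returning to a fixed depth.* It remains to show that the signal does not favour eigenvalues with unusually close neighbours. Fix $t$. By (D.4), $\mathbb E_{z_0}[\ell\|\sigma Z_\ell\|^2]\le C\operatorname{tr}\sigma^2$ for every $\ell\le L$. Hence $\|\sigma y\|$ and $\sqrt t\|\sigma z_t\|$ are $O_P(\Lambda)$, with bounds independent of $t$. Since $\sigma$ commutes with $Q$, (D.8) gives

$$\langle y^\alpha,\sigma y^\beta\rangle=t\langle z_t^\alpha,\sigma z_t^\beta\rangle+O_P(\omega_t\Lambda).$$

Write $\sigma=U\sigma^0U^\top$, where $\sigma^0$ depends only on $Q_0$. The array $\zeta_t$ of Proposition 1 is independent of $Q_0$, so $\|\sigma^0\zeta_t^\alpha\|=O_P(\Lambda)$. Replacing $U^\top z_t$ by $\zeta_t$ therefore costs $o_P(\Lambda)$.

Given $Q_0$, the form $\langle\zeta_t^\alpha,\sigma^0\zeta_t^\beta\rangle$ has mean $K_t^{\alpha\beta}S_L$ and variance $O(\operatorname{tr}\sigma^2/N)$. In particular $\|\Gamma_0\|_F^2=O_P(\Lambda)$, and (E.5) gives

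$$\widehat\Theta_L^{\alpha\beta}=tK_t^{\alpha\beta}S_L+O_P(\omega_t\Lambda)+o_P(\Lambda).$$

Divide by $\Lambda$ and use Lemma A(c). Letting $N\to\infty$ and then $t\to\infty$ proves (7). $\square$

## Appendix F. Proof of Theorem 4

### F.1 Positivity

Restrict all matrices to the training inputs. Ridge functions $g\mapsto\phi(g\cdot x^\alpha)$ in pairwise non-parallel directions are linearly independent. Indeed, finite differences in directions orthogonal to all but one of them would otherwise force $\phi$ to be a polynomial. Hence $K_1\succ0$. The same argument, applied to the rows of $K_\ell^{1/2}$, gives $K_\ell\succ0$ for all $\ell\ge1$.

By (B.1), $K_{\ell+1}\succeq c_\ell K_\ell c_\ell$. By (2) and (3), the diagonal entries of $c_\ell$ are $1-1/(2\ell)+O(\ell^{-2}\log\ell)$. For large $t$, the product $\sqrt L\prod_{t\le\ell<L}c_\ell$ therefore converges to a positive diagonal matrix $c$. Thus $\rho_\infty\succeq A\,cK_tc\succ0$.

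### F.2 Stability of the gradient

Use the parameter $\vartheta=\sqrt{L\Lambda}\,(W-\sqrt NQ)$, and fix $r>0$. If $\|\vartheta\|_F\le r$, then

$$W=\sqrt N(I+E)Q,\qquad\|E\|_F\le\frac{2r}{\sqrt{L(N+L)}}.$$

In particular $L\|E\|_{\rm op}\le2r$. Tildes will denote the perturbed network, and constants may depend on $r$. The following bounds are deterministic on the high-probability events above. By (E.4),

$$\sum_s|EY_s|+\sum_s|E^\top B_s|\le\sqrt L\,\|E\|_F\big(\|Y\|_{\rm op}+\|B\|_{\rm op}\big)\le C\lambda^3. \tag{F.1}$$

*Forward pass.* The difference $d_\ell=\tilde z_\ell-z_\ell$ satisfies $d_0=0$ and

$$d_\ell=(I+E)Q\big(\gamma(\tilde z_{\ell-1},z_{\ell-1})d_{\ell-1}\big)+Ez_\ell.$$

Suppose that $\|d_s\|\le N^{-1/4}s^{-1/2}$ for $1\le s<\ell$. Treat the terms containing $E$ as sources. Lemma D1(b) then gives

$$\sqrt\ell\,|d_\ell|\le C\sum_{s\le\ell}\Big(|EY_s|+\|E\|_{\rm op}\sqrt{s-1}\,|d_{s-1}|\Big).$$

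Gronwall's inequality and (F.1) yield $\sqrt\ell\,|d_\ell|\le C\lambda^3$. This is a Euclidean bound, and $\lambda^3N^{-1/2}\ll N^{-1/4}$. The hypothesis therefore propagates up to $\ell=L$.

*Backward pass.* The difference $d'_\ell=\tilde b_\ell-b_\ell$ vanishes at $\ell=L$ and satisfies

$$d'_\ell=\phi'(\tilde z_\ell)\,Q^\top\big[d'_{\ell+1}+E^\top(d'_{\ell+1}+b_{\ell+1})\big]+\big(\phi'(\tilde z_\ell)-\phi'(z_\ell)\big)Q^\top b_{\ell+1}.$$

By (2), (E.3) and (E.4), the last term has Euclidean norm at most

$$C\big(|z_\ell|_\infty+|d_\ell|\big)\,|d_\ell|\,|Q^\top b_{\ell+1}|_\infty\le\frac{C\lambda^7}\ell\sqrt{\frac\ell L}.$$

Apply the transpose of the bound in Lemma D1(b), with $p=q=\tilde z$. Together with (F.1) and Gronwall's inequality, it gives $\sqrt{L/\ell}\,|d'_\ell|\le C\lambda^8$.

*Gradient.* Formula (E.1) holds for the perturbed network, with columns $\sqrt{L/\ell}\,\tilde b_\ell$ and $\sqrt\ell\,Q\phi(\tilde z_{\ell-1})$. Each column has moved by at most $C\lambda^8$. Using (E.4),

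$$\|\tilde\Gamma-\Gamma\|_F\le C\lambda^{16}\,\frac{\sqrt{L(N+L)}+L}{N\sqrt L}\le C\lambda^{16}\sqrt{\Lambda/N}.$$

Since $\nabla_\vartheta F^\alpha=\sqrt{A/\Lambda}\;\tilde\Gamma^\alpha Q$, these gradients vary by $o(1)$ over the ball $\|\vartheta\|_F\le r$. By Theorem 3, their Gram matrix is $\rho_\infty+o_P(1)$.

### F.3 Conclusion

We finish with the usual lazy-training argument [3, 26]. In the variable $\vartheta$, the learning rate is $h$. As long as the iterates stay in the ball, integrating the gradient along each step gives

$$F_{n+1}=F_n-h(\rho_\infty+\mathcal R_n)\Pi_I(F_n-F_\star),\qquad\sup_n\|\mathcal R_n\|_{\rm op}=o_P(1).$$

By Section F.1 and the choice of $h$, the training residual then contracts w.h.p. by a fixed factor $q<1$ at each step. The total length of the steps is at most $C|\Pi_I(F_0-F_\star)|$, with $C$ independent of $r$.

The vector $F_0$ is tight. So for large $r$ the iterates never leave the ball, with limiting probability as close to one as desired.

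On that event, the residual differs from that of $F^{\rm lin}$ by at most $o_P(1)\,nq^{n-1}$. Summing the increments over $n$ gives $\sup_n|F_n-F_n^{\rm lin}|\to0$ in probability, at both training and test inputs. $\square$
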